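# Sharp Finite-Sample Error along the Regularization Path for Two-Part-Code MDL

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Srebro (2025) found the worst-case limiting error $\ell_\lambda(L^*)$ of two-part-code Minimum Description Length (MDL) classification with penalty $\lambda$. They bounded the expected error on $m$ samples by $\ell_\lambda(L^*)+O(\sqrt{\log^3m/m})$. We give matching upper and lower bounds at finite $m$. First, one formula approximates the worst-case error uniformly over all penalties and all description lengths of the reference predictor. In particular, MDL is consistent exactly when $1\ll\lambda_m\ll m$, which closes a gap they left open. Second, for each fixed $\lambda$ we determine the worst-case error at a given confidence up to an additive $O(1/m)$. Third, the worst-case expected error approaches its limit from below, so for large $m$ the remainder in their bound can be deleted. The distance to the limit has order $\log m/m$ on one part of the path and $\sqrt{\log m/m}$ on another.

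## 1 Introduction

Given a discrete prior $\pi$ over binary predictors and a sample $S$ of size $m$, the two-part-code rule with penalty $\lambda$ is

$$
\mathrm{MDL}_\lambda(S)=\operatorname*{arg\,min}_{h:\ L_S(h)\le 1/2}\ \lambda\ln\frac1{\pi(h)}+\ln\binom{m}{mL_S(h)},\tag{1}
$$

where $L_S$ is the training error. We compare its population error with the error $L^*$ of a reference predictor $h^*$, with no assumption on the source.

Grünwald and Langford (2004) showed that the classical choice $\lambda=1$ can be inconsistent. Zhu and Srebro (2025) determined the worst-case limiting error $\ell_\lambda(L^*)$ for every fixed $\lambda$. They also proved consistency for $1\ll\lambda_m\ll m/\log m$ and catastrophic underfitting when $\liminf\lambda_m/m>10$, and they asked what happens in between. Zhu, Ohannessian and Srebro (2026) extended the analysis to a PAC-Bayes rule, with the same remainder term and the same gap.

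The lower bounds in these works are asymptotic, and they hold $\pi(h^*)$ constant. How large is the worst-case error at a given sample size? How does it depend on the complexity of $h^*$? Where does overfitting give way to underfitting? Our answers are as follows.

- A single function describes the worst-case expected error, uniformly in $\lambda$ and $\pi(h^*)$ (Theorem 3.1). It yields a necessary and sufficient condition for consistency and the exact underfitting curve at $\lambda\propto m$ (Corollary 3.2).
- For each fixed $\lambda$, we find the best high-probability guarantee up to $O(1/m)$, including the coefficients of $1/\sqrt m$ and $\ln m/m$ (Theorem 3.3).
- In expectation, the positive remainder $\sqrt{\log^3m/m}$ can be replaced by an explicit negative multiple of $\ln m/m$. Its coefficient is optimal for small $\lambda$. For $\lambda\ge2$ the true correction is negative and of order $\sqrt{\ln m/m}$ (Theorem 3.4).

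## 2 Formal Setup

The sample $S$ consists of $m$ independent draws of $(X,Y)$ from a source $D$ on $\mathcal X\times\{0,1\}$. Write $L(h)=\Pr(h(X)\ne Y)$ and $K_h=mL_S(h)$. A prior satisfies $\sum_h\pi(h)\le1$.

A predictor is *feasible* if $\pi(h)>0$ and $K_h\le m/2$. Let $\hat h=\mathrm{MDL}_\lambda(S)$. Ties, and samples with no feasible predictor, may be handled by any fixed measurable rule.

Fix $L^*\in(0,1/2)$. For $\kappa\ge0$, an *instance* is a triple $(D,\pi,h^*)$, on any input space, with

$$
L(h^*)=L^*,\qquad \pi(h^*)\ge w:=\frac1{1+e^{\kappa}}.
$$

Thus $\kappa$ is, to within one bit, the description length allowed for $h^*$. The condition $\pi(h^*)\ge0.1$ of Zhu and Srebro corresponds to $\kappa=\ln9$. We study the worst-case expected error and the worst-case error at confidence $1-\delta$:

$$
R_m=\sup_{\text{instances}}\mathbb E\,L(\hat h),\qquad
r_m(\delta)=\inf\{r:\ \Pr(L(\hat h)>r)\le\delta\text{ for all instances}\}.
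$$

**Notation.** Logarithms are natural; the base does not affect (1). We write $H$ for binary entropy, $H^{-1}$ for its inverse with values in $[0,1/2]$, and $\mathrm{KL}(p\|q)$ for the divergence between Bernoulli laws. The standard normal distribution function and density are $\Phi$ and $\varphi$. Finally,

$$
s=H'(L^*)=\ln\frac{1-L^*}{L^*},\qquad v=L^*(1-L^*)s^2 .
$$

## 3 Main Results

Define

$$
Q_\lambda(q)=\min_{0\le p\le1/2}\{\lambda\,\mathrm{KL}(p\|q)+H(p)\},\qquad
\ell_\lambda(L^*,\rho)=Q_\lambda^{-1}\big(H(L^*)+\lambda\rho\big).\tag{2}
$$

The function $Q_\lambda$ is due to Zhu and Srebro, whose limiting error is $\ell_\lambda(L^*)=\ell_\lambda(L^*,0)$. Throughout, we abbreviate

$$
Q=Q_\lambda,\qquad y=H(L^*)+\frac{\lambda\kappa}{m},\qquad \ell=Q^{-1}(y)=\ell_\lambda(L^*,\kappa/m).
$$

The finer estimates assume that, for some fixed $\eta>0$,

$$
y\le\ln2-\eta.\tag{3}
$$

For a suitable $\eta$, this holds for all large $m$ whenever $\lambda\kappa=o(m)$.

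**Theorem 3.1 (The whole path).** There are constants $C,m_0$ such that the following hold for all $m\ge m_0$, all $\lambda>0$ and all $\kappa\ge0$.

1. $|R_m-\ell|\le C(\ln m/m)^{1/4}$.
2. Under (3),
$$
\ell-C\sqrt{\frac{\ln\big(e+m(\ell-L^*)^2\big)}{m}}\ \le\ R_m\ \le\ \ell+\frac C{\sqrt m}.
$$

The constants depend only on $L^*$ in part 1, and only on $L^*,\eta$ in part 2.

Since the bounds are uniform, both parameters may vary with $m$.

**Corollary 3.2.** Let $\lambda=\lambda_m$ and $\kappa=\kappa_m$.

1. $R_m\to L^*$ if and only if $\lambda_m\to\infty$ and $\lambda_m\kappa_m=o(m)$.
2. If $\kappa$ is fixed and $\lambda_m/m\to\beta\in(0,\infty)$, then
$$R_m\to H^{-1}\big(\min\{H(L^*)+\beta\kappa,\ \ln2\}\big).$$
3. If $R_m\to L^*$ and $1/\lambda_m+\lambda_m\kappa_m/m\gg m^{-1/2}$, then
$$R_m-L^*=\frac{1+o(1)}{s}\left(\frac{v}{2\lambda_m}+\frac{\lambda_m\kappa_m}{m}\right).$$

For $\pi(h^*)\ge0.1$, consistency is therefore equivalent to $1\ll\lambda_m\ll m$. At $\lambda_m=\beta m$, the limiting error rises continuously with $\beta$ and reaches $1/2$ at $\beta=(\ln2-H(L^*))/\ln9$.

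In the next two theorems $\lambda\in(0,\infty)$ is fixed and $m\to\infty$. The estimates are uniform over all $\kappa$ satisfying (3). Their constants may depend on $\lambda,L^*,\eta$ and $\delta$.

**Theorem 3.3 (Error at a given confidence).** For every $\delta\in(0,1)$,

$$
r_m(\delta)=Q^{-1}\!\left(y+\sqrt{\frac vm}\;\Phi^{-1}(1-\delta)-\frac{\max\{1,\lambda\}}2\,\frac{\ln m}{m}\right)+O\!\left(\frac1m\right).
$$

**Theorem 3.4 (Expected error).** Let $\gamma=(\lambda+\max\{1,\lambda\})/2$.

1. For every $\lambda$,
$$R_m\le Q^{-1}\!\left(y-\gamma\frac{\ln m}m\right)+O\!\left(\frac1m\right).$$
2. If $\lambda\le1$ and $\lambda s<H(L^*)$, then
$$R_m\ge Q^{-1}\!\left(y-\gamma\frac{\ln m}m\right)-O\!\left(\frac{\ln\ln m}m\right).$$
3. If $\lambda(1-\ell)\ge1$, which holds whenever $\lambda\ge2$, then
$$\ell-R_m=\Theta\!\left(\sqrt{\ln m/m}\right).$$

**Corollary 3.5 (No remainder term).** There is $C=C(\lambda,L^*)$ such that, for every source, prior and $h^*$ with $L(h^*)=L^*$,

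$$
m\ge C/\pi(h^*)\quad\Longrightarrow\quad \mathbb E\,L(\mathrm{MDL}_\lambda(S))<\ell_\lambda(L^*).
$$

**Relationship with earlier techniques.** Combining a union bound with the minimization in (2) is the method of Zhu and Srebro (2025), who build on Manoj and Srebro (2023). We use the Chernoff form of the Occam bound (Langford, 2005), which is known to avoid the logarithm in the usual PAC-Bayes bound (Foong et al., 2021). Hard instances made of many independent bad predictors go back to Grünwald and Langford (2004).

Expansions shaped like Theorem 3.3 are familiar in coding theory (Strassen, 1962; Kontoyiannis and Verdú, 2014). So is summing an exponential against a local $m^{-1/2}$ estimate (Polyanskiy, Poor and Verdú, 2010). The additional difficulty here is that the errors of the predictors may depend arbitrarily on those of $h^*$. Lemma 5.2 and Section 5.4 limit the effect of this dependence, and Section 6.3 exploits it.

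## 4 The Tempering Function $\ell_\lambda(L^*,\rho)$

The objective in (2) has second derivative $(\lambda-1)/(p(1-p))$ in $p$. For $\lambda\le1$ it is concave, so the minimum is attained at an endpoint. For $\lambda>1$, put $\alpha=\lambda/(\lambda-1)$. The objective is then strongly convex, with stationary point

$$
p(q)=\frac{q^\alpha}{q^\alpha+(1-q)^\alpha},\qquad H'(p(q))=\alpha H'(q).
$$

Substituting gives

$$
Q_\lambda(q)=\begin{cases}
\min\{-\lambda\ln(1-q),\ \ln2+\lambda\,\mathrm{KL}(\tfrac12\|q)\},&\lambda\le1,\\
-(\lambda-1)\ln\big(q^\alpha+(1-q)^\alpha\big),&\lambda>1,\ q\le\frac12,\\
\ln2+\lambda\,\mathrm{KL}(\tfrac12\|q),&\lambda>1,\ q>\frac12 .
\end{cases}\tag{4}
$$

The middle expression is the Rényi entropy of order $\alpha$.

By (4), $Q$ is a continuous increasing bijection from $[0,1)$ to $[0,\infty)$, and the minimum in (2) is attained at some $p\le q$. By (2), $Q_\lambda$ is nondecreasing in $\lambda$. Also $Q(q)<H(q)$ on $(0,1/2)$, because $p=q$ is not stationary there. Hence $\ell>L^*$.

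**Lemma 4.1.** Fix $u_0>0$. For all $\lambda>0$ and $u_0\le u\le u'$,

$$Q^{-1}(u')-Q^{-1}(u)\le C(u_0)\sqrt{u'-u}.$$

If also $u\le\ln2-\eta$, the left side is at most $C(u_0,\eta)(u'-u)$.

*Proof.* We bound $Q'$ on each branch of (4).

- On the branch $-\lambda\ln(1-q)$, we have $Q'=\lambda/(1-q)\ge Q$.
- On the Rényi branch, put $r=q/(1-q)$. Since $q^\alpha+(1-q)^\alpha\le(1-q)^{\alpha-1}$,
$$Q'\ge\lambda(1-r^{\alpha-1})\ge\lambda(1-r^{1/\lambda})\ge1-r\ge1-2q.$$
- On the remaining branch, $q\ge1/2$ and $Q'=\lambda(q-\frac12)/(q(1-q))\ge q-\frac12$. This uses $\lambda/(1-q)\ge1$, which for $\lambda\le1$ follows from $\ln2\le-\lambda\ln(1-q)\le\lambda/(e(1-q))$.

Thus $Q'\ge\min\{u_0,1\}\,|q-\frac12|$ wherever $Q\ge u_0$. Integrating gives the first claim.

The second claim is trivial if $u'>\ln2-\eta/2$. Otherwise, for $\lambda\le1$ only the first branch occurs, so $Q'\ge u_0$. For $\lambda>1$ only the Rényi branch occurs, and $Q(q)\ge Q_1(q)=-\ln(1-q)$ keeps $q$ bounded away from $1/2$. ∎

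We write $\omega$ for the resulting modulus of continuity: $\omega(x)=C\sqrt x$ in general, and $\omega(x)=Cx$ under (3).

**Proof of Corollary 3.2 from Theorem 3.1.** We have $R_m-\ell\to0$. If $\lambda_m\le\Lambda$ along a subsequence, then $\ell\ge\ell_\Lambda(L^*)>L^*$ along it. Also $\ell\ge H^{-1}(\min\{y,\ln2\})$, since $Q\le H$ on $[0,1/2]$. This proves necessity in part 1.

As $\lambda\to\infty$, $Q_\lambda$ tends to $H$ on $[0,1/2]$ and to infinity on $(1/2,1)$. This proves sufficiency and part 2.

For part 3, expand (4) in $\alpha-1$. Uniformly for $q$ near $L^*$,

$$
Q_\lambda(q)=H(q)-\frac{q(1-q)H'(q)^2}{2\lambda}+O(\lambda^{-2}).
$$

Solving $Q_\lambda(\ell)=y$ gives the stated asymptotics for $\ell-L^*$. Since $m(\ell-L^*)^2\to\infty$, both error terms in Theorem 3.1(2) are $o(\ell-L^*)$. ∎

**Comparison with Zhu and Srebro (2025).** Their curve, the case $\rho=0$, decreases in $\lambda$. For $0<\rho<\ln2-H(L^*)$ the curve instead has a minimum at a finite penalty. Let $\bar q\in(L^*,1/2)$ solve $\mathrm{KL}(L^*\|\bar q)=\rho$. Taking $p=L^*$ in (2) gives $\ell_\lambda(L^*,\rho)\ge\bar q$. Equality holds when $p(\bar q)=L^*$, that is, at $\lambda=s/(s-H'(\bar q))$.

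## 5 Generalization Guarantees and Proof of Upper Bounds

From now on $m$ is large, and $c,C$ denote positive constants that may change from line to line. All estimates are uniform over instances and over $\kappa$. In Sections 5.1 and 6.1 they are also uniform over $\lambda$.

Put $b(k)=\ln\binom mk$ and $K^*=K_{h^*}$. For $h\ne h^*$, put $\nu(h)=\pi(h)/(1-w)$, so that $\sum_{h\ne h^*}\nu(h)\le1$. Define

$$
V(h)=\lambda\ln\frac1{\nu(h)}+b(K_h),\qquad T(j)=\lambda\kappa+b(j).
$$

After subtracting a common constant, the objective in (1) equals $V(h)$ at $h\ne h^*$. At $h^*$ it is at most $T(K^*)$, with equality if $\pi(h^*)=w$. Say that $h\ne h^*$ *competes* if it is feasible and $V(h)\le T(K^*)$.

Let $\mathcal J$ be the set of integers $j$ with $|j-mL^*|\le\sqrt{m\ln m}$. Hoeffding's inequality gives $\Pr(K^*\notin\mathcal J)\le2/m^2$. When $K^*\in\mathcal J$, the output is $h^*$ or a competitor. On $\mathcal J$ we have $T(j+1)-T(j)=s+o(1)$.

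We use two standard forms of Stirling's estimate. For all $k$,

$$
mH(k/m)-\ln(m+1)\le b(k)\le mH(k/m).\tag{5}
$$

For $k/n$ in a fixed compact subset of $(0,1)$, uniformly in $u\in[0,1]$,

$$
\binom nk=\Theta(n^{-1/2})\,e^{nH(k/n)},\qquad
\Pr(\mathrm{Bin}(n,u)=k)=\Theta(n^{-1/2})\,e^{-n\mathrm{KL}(k/n\|u)}.\tag{6}
$$

### 5.1 All penalties (upper bounds in Theorem 3.1)

In the following guarantee the confidence term sits outside $Q^{-1}$, so it is not multiplied by $\lambda$.

**Lemma 5.1.** For every $t>0$, with probability at least $1-e^{-t}$, all feasible $h\ne h^*$ satisfy

$$
L(h)\le Q^{-1}\!\left(\frac{V(h)+\ln(m+1)}m\right)+\sqrt{\frac t{2m}}.
$$

*Proof.* Write $p=L_S(h)$ and $q=L(h)$. By Chernoff's bound and a union bound, with probability at least $1-e^{-t}$ every $h\neq h^*$ with $p<q$ satisfies

$$m\,\mathrm{KL}(p\|q)\le\ln(1/\nu(h))+t.$$

Let $q'=q-\sqrt{t/(2m)}$. We may assume $q'>0$. If $q'\le p$, then $Q(q')\le H(p)$. Otherwise,

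$$
\mathrm{KL}(p\|q)-\mathrm{KL}(p\|q')=\int_{q'}^q\frac{x-p}{x(1-x)}\,dx\ge2(q-q')^2=\frac tm .
$$

In both cases $mQ(q')\le\lambda\ln(1/\nu(h))+mH(p)$. Now apply (5). ∎

Concavity of $H$ gives $T(j)\le my+s(j-mL^*)$. Hence, when $K^*\in\mathcal J$,

$$
L(\hat h)\le\ell+\omega\!\left(s\left|\frac{K^*}m-L^*\right|+\frac{\ln(m+1)}m\right)+\xi,
$$

where $\xi\ge0$ satisfies $\Pr(\xi>x)\le e^{-2mx^2}$. By Jensen's inequality,

$$
\mathbb E\,(L(\hat h)-\ell)_+\le\omega(C/\sqrt m)+C/\sqrt m.\tag{7}
$$

This proves both upper bounds in Theorem 3.1. Under (3), the same argument gives

$$
\Pr\Big(K^*\in\mathcal J\ \text{ and }\ L(\hat h)\le\ell+C\sqrt{\ln m/m}\Big)\ge1-2/m.\tag{8}
$$

### 5.2 A local guarantee for fixed $\lambda$

For the rest of Section 5, fix $\lambda$ and assume (3). Define

$$
I=Q^{-1}\!\left(\left[\frac{Q(L^*)+H(L^*)}2,\ \ln2-\frac\eta2\right]\right),\qquad
G(q)=mQ(q)+\frac{(\lambda-1)_+}2\ln m .
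$$

The compact interval $I$ lies in $(L^*,1)$, and in $(L^*,1/2)$ if $\lambda>1$. It contains a neighborhood of $\ell$ of fixed radius. On $I$, the function $Q$ is smooth with positive derivative. For $\lambda>1$ and $q\in I$, strong convexity gives

$$
\lambda\,\mathrm{KL}(x\|q)+H(x)\ge Q(q)+2(\lambda-1)(x-p(q))^2.\tag{9}
$$

**Lemma 5.2.** If $h\ne h^*$, $L(h)=q\in I$ and $j\in\mathcal J$, then

$$
\Pr(K^*=j,\ h\text{ competes})\le\frac{C\,\nu(h)}{\sqrt m}\exp\!\left(\frac{T(j)-G(q)}\lambda\right).
$$

*Proof.* Let $u_1$ be the probability that $h^*$ errs given that $h$ errs. Let $u_0$ be the same probability given that $h$ is correct. Then

$$
L^*=qu_1+(1-q)u_0.\tag{10}
$$

Given $K_h=k$, the count $K^*$ is the sum of independent $\mathrm{Bin}(k,u_1)$ and $\mathrm{Bin}(m-k,u_0)$ variables. We claim that

$$
\Pr(K^*=j\mid K_h=k)\le C/\sqrt m\tag{11}
$$

for all $k\le L^*m/2$, and for all $k\le m/2$ when $\lambda>1$.

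If $k\le L^*m/2$, condition on the value $i$ of the first summand. Then $(j-i)/(m-k)\in[L^*/3,\,2/3]$, and (6) gives (11).

Now let $\lambda>1$ and $L^*m/2<k\le m/2$. The number $L^*$ is bounded away from $\{0,q,1-q,1\}$. By (10), at least one of $u_0,u_1$ is bounded away from $\{0,1\}$. The corresponding binomial has variance at least $cm$, so its atoms are at most $C/\sqrt m$. This proves the claim.

*Case $\lambda\le1$.* The indicator of $V(h)\le T(j)$ is at most $\nu(h)e^{(T(j)-b(K_h))/\lambda}$. Since $b$ is concave and $b(0)=0$, we have $b(k)\ge(2\ln2-o(1))k$ for $k\le m/2$. Since $q(1-q)\le1/4$ and $-\lambda\ln(1-q)\le\ln2-\eta/2$,

$$
\ln\frac q{1-q}\le-2\ln2-2\ln(1-q)\le\Big(\frac1\lambda-1\Big)2\ln2-\frac\eta\lambda .
$$

Therefore, for $k\le m/2$,

$$
\Pr(K_h=k)\,e^{-b(k)/\lambda}
=(1-q)^m\Big(\frac q{1-q}\Big)^ke^{-(1/\lambda-1)b(k)}
\le e^{-G(q)/\lambda}\,e^{-\eta k/(2\lambda)} .
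$$

Multiply by $\Pr(K^*=j\mid K_h=k)$ and sum over $k$. Use (11) for $k\le L^*m/2$. The rest of the geometric series is exponentially small in $m$, and the lemma follows.

*Case $\lambda>1$.* Let $k$ be the largest integer in $[0,m/2]$ with $\lambda\ln(1/\nu(h))+b(k)\le T(j)$. If there is none, the probability is zero. By (11), the probability is at most

$$
\frac C{\sqrt m}\Pr(K_h\le k)\le\frac{C\nu(h)}{\sqrt m}\,e^{T(j)/\lambda}\cdot\Pr(K_h\le k)\,e^{-b(k)/\lambda}.
$$

It remains to show that $\Pr(K_h\le k)e^{-b(k)/\lambda}\le Ce^{-G(q)/\lambda}$. Fix $\varepsilon>0$ such that $2\varepsilon\le p(q)\le q-2\varepsilon$ throughout $I$.

If $|k/m-p(q)|\le\varepsilon$, the binomial probabilities decrease geometrically below $k$, so $\Pr(K_h\le k)\le C\Pr(K_h=k)$. By (6), the product is at most

$$Cm^{-1/2+1/(2\lambda)}e^{-mQ(q)/\lambda}=Ce^{-G(q)/\lambda}.$$

Otherwise, $x=\min\{k/m,q\}$ satisfies $|x-p(q)|>\varepsilon$. Chernoff's bound, (5) and (9) then bound the product by $(m+1)e^{-mQ(q)/\lambda-cm}$, which is smaller. ∎

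### 5.3 Upper bounds in Theorems 3.3 and 3.4(1)

**Theorem 3.3.** For $q\in I$, let

$$\tau(q)=\Pr\big(K^*\in\mathcal J,\ T(K^*)\ge G(q)\big).$$

Sum Lemma 5.2 over predictors with error in $I\cap[q,1]$ and over $j\in\mathcal J$ with $T(j)<G(q)$. The sum over $j$ is dominated by a geometric series, because $T$ has increments $s+o(1)$. Together with (8), this gives

$$
\Pr(L(\hat h)\ge q)\le\tau(q)+C/\sqrt m.\tag{12}
$$

For $z$ in a bounded set, put

$$
q(z)=Q^{-1}\!\left(y+z\sqrt{\frac vm}-\frac{\max\{1,\lambda\}}2\frac{\ln m}m\right).
$$

Then $G(q(z))=my+z\sqrt{mv}-\frac12\ln m$. For $j-mL^*=O(\sqrt m)$, (6) gives

$$T(j)=my+s(j-mL^*)-\tfrac12\ln m+O(1).$$

So the increasing function $T$ crosses $G(q(z))$ at $j=mL^*+z\sqrt{mL^*(1-L^*)}+O(1)$. By the Berry–Esseen theorem,

$$
\tau(q(z))=1-\Phi(z)+O(m^{-1/2}).\tag{13}
$$

Let $z_\delta=\Phi^{-1}(1-\delta)$ and take $z=z_\delta+A/\sqrt m$ for a large constant $A$. Then (12) and (13) give $r_m(\delta)\le q(z)=q(z_\delta)+O(1/m)$. ∎

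**Theorem 3.4(1).** For $j\in\mathcal J$, define

$$
q_j=Q^{-1}\!\left(H(j/m)+\frac{\lambda\kappa-\gamma\ln m}{m}\right)\in I .
$$

Then $q_{j+1}-q_j=\Theta(1/m)$, and (6) gives

$$
G(q_j)=T(j)-\frac\lambda2\ln m+O(1).\tag{14}
$$

Taylor expansion in $j/m$ around $L^*$, with $\operatorname{Var}(K^*/m)\le1/m$, gives

$$
\mathbb E[q_{K^*};\,K^*\in\mathcal J]=Q^{-1}\!\left(y-\gamma\frac{\ln m}m\right)+O(1/m).\tag{15}
$$

By (14), when $L(h)>q_j$ the bound of Lemma 5.2 is at most $C\nu(h)e^{-cm(L(h)-q_j)}$. Using (8) for errors above $I$, we obtain

$$
\mathbb E[(L(\hat h)-q_{K^*})_+;\,K^*\in\mathcal J]
\le\frac2m+C\sum_{h\neq h^*}\nu(h)\sum_{j:\,q_j<L(h)}(L(h)-q_j)\,e^{-cm(L(h)-q_j)} .
$$

The spacing of the $q_j$ makes each inner sum $O(1/m)$. Adding (15) proves the claim. ∎

**Corollary 3.5.** Take $w=\min\{\pi(h^*),1/2\}$. If $m\ge C/\pi(h^*)$, then $m\ge C$ and $\kappa\le\ln(m/C)$. For large $C$, condition (3) therefore holds with $\eta=(\ln2-H(L^*))/2$. Since $\gamma\ge\lambda$,

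$$y-\gamma\frac{\ln m}m\le H(L^*)-\frac{\lambda\ln C}m.$$

For large $C$, the last term outweighs the $O(1/m)$ in Theorem 3.4(1). ∎

### 5.4 Upper bound in Theorem 3.4(3)

If the expected error is close to $\ell$, some bad predictor must win even on samples where $h^*$ makes unusually few errors. We show that such a predictor wins on a typical sample by a wide margin. Lemma 5.1 then forces the error of the output below $\ell$.

The hypothesis is equivalent to $\lambda>1$ and $\alpha\ell\le1$. It suffices to consider instances with $\mathbb EL(\hat h)\ge\ell-\sqrt{\ln m/m}$. For these, (7) and Markov's inequality give

$$\Pr(L(\hat h)<\ell-m^{-1/8})=O(m^{-3/8}\sqrt{\ln m}).$$

*Step 1: the structure of the output.* Let $P_h$ be the joint law of the error indicators of $h$ and $h^*$, and let $\hat P_h$ be its empirical version. There are at most $(m+1)^3$ empirical laws, and each law $P'$ occurs with probability at most $e^{-m\mathrm{KL}(P'\|P_h)}$. So, with probability at least $1-1/m$, all $h\ne h^*$ satisfy

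$$m\,\mathrm{KL}(\hat P_h\|P_h)\le\ln(1/\nu(h))+4\ln(m+1).$$

Let $\mathcal G$ be the intersection of this event, the event in (8), and $\{L(\hat h)\ge\ell-m^{-1/8}\}$. Then $\Pr(\mathcal G^c)=o(m^{-1/8})$.

On $\mathcal G$, the output $h=\hat h$ competes and has error $q=\ell+o(1)$. With $\hat p=L_S(h)$, it follows that

$$
\lambda\,\mathrm{KL}(\hat P_h\|P_h)+H(\hat p)\le y+o(1)=Q(q)+o(1).
$$

Form $\tilde P$ from $P_h$ by changing the error probability of $h$ to $\hat p$, keeping the conditional probabilities $u_0,u_1$ of Lemma 5.2. The chain rule says

$$\mathrm{KL}(\hat P_h\|P_h)=\mathrm{KL}(\hat p\|q)+\mathrm{KL}(\hat P_h\|\tilde P).$$

Hence (9) gives $\hat p=p(\ell)+o(1)$ and $\mathrm{KL}(\hat P_h\|\tilde P)=o(1)$. By Pinsker's inequality,

$$\hat pu_1+(1-\hat p)u_0=K^*/m+o(1)=L^*+o(1).$$

Subtract this from (10). Since $q-\hat p\ge c$, we get $u_1-u_0=o(1)$, and so $u_1=L^*+o(1)$. Thus, on $\mathcal G$,

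$$
L_S(\hat h)=p(\ell)+o(1),\qquad
\Pr\nolimits_D(\hat h\text{ errs}\mid h^*\text{ errs})=\frac{qu_1}{L^*}=\ell+o(1).\tag{16}
$$

*Step 2: a coupling.* Let $d=\lfloor\varepsilon\sqrt{m\ln m}\rfloor$ for a small constant $\varepsilon>0$. With probability $1-o(1)$,

$$|K^*-mL^*|\le\sqrt m\,(\ln m)^{1/4}=o(d).$$

On this event, choose uniformly $d$ of the examples on which $h^*$ errs. Replace them by fresh draws from $D$ conditioned on $h^*$ being correct, and call the result $S^-$.

Given $K^*=j$, the sample $S^-$ has the law of $S$ conditioned on $K^*=j-d$. The removed examples are independent of $S^-$, and are independent draws from $D$ conditioned on $h^*$ erring.

Within $2d$ of the mean, consecutive probabilities of $K^*$ have ratio $1+O(d/m)$. So, for small $\varepsilon$,

$$\frac{\Pr(K^*=j)}{\Pr(K^*=j-d)}\le e^{Cd^2/m}\le m^{1/8}.$$

It follows that $S^-\in\mathcal G$ with probability $1-o(1)$.

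*Step 3: returning to $S$.* Let $h^-=\mathrm{MDL}_\lambda(S^-)$. By (16) and Chebyshev's inequality, with probability $1-o(1)$ it makes at most $(\ell+o(1))d$ more errors on $S$ than on $S^-$. In particular, it remains feasible. Each extra error increases $b$ by $H'(p(\ell))+o(1)=\alpha H'(\ell)+o(1)$. Its objective on $S$ therefore satisfies

$$
V(h^-)\le T(K^*-d)+\big(\alpha\ell H'(\ell)+o(1)\big)d\le my-\big(s-H'(\ell)-o(1)\big)d .
$$

Here $s-H'(\ell)\ge c$, because $\ell\ge\ell_\lambda(L^*)>L^*$.

The output on $S$ is either $h^*$ or a predictor with objective at most $V(h^-)$. Lemma 5.1 with $t=\sqrt{\ln m}$ now gives $L(\hat h)\le\ell-cd/m$ with probability $1-o(1)$. Combining this with (7),

$$
\mathbb EL(\hat h)\le\ell+\frac C{\sqrt m}-(1-o(1))\frac{cd}m\le\ell-c'\sqrt{\frac{\ln m}m}.\qquad∎
$$

## 6 Lower Bound Constructions and Proofs

In each construction the label is $0$ and the input is a sequence $x[0],x[1],\dots$ of independent bits. We take $h^*(x)=x[0]\sim\mathrm{Ber}(L^*)$ and $\pi(h^*)=w$, and we specify the rest of the prior through $\nu$. A $\mathrm{Ber}(q)$ coordinate, used as a predictor, has error $q$.

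### 6.1 All penalties (lower bounds in Theorems 3.1 and 3.4(3))

Define $Z(x,q)=\operatorname{sgn}(q-x)\sqrt{2m\,\mathrm{KL}(x\|q)}$. We use the following inequality of Zubkov and Serov (2013): for $q\in(0,1)$ and integers $1\le k<m$,

$$
\Pr(\mathrm{Bin}(m,q)\le k)\ge\Phi\big(-Z(k/m,q)\big).\tag{17}
$$

It also holds at $k=0$, where the left side is $e^{-Z^2/2}$.

The function $Z$ decreases in $x$. Since $\mathrm{KL}(x\|q)\le(q-x)^2/(q(1-q))$, for $q\ne x$ we also have

$$
\partial_qZ=\frac{m(q-x)}{q(1-q)Z}\ge\sqrt{2m}.\tag{18}
$$

Let $\Delta=\ell-L^*$ and $t=\ln(e+m\Delta^2)$. For a constant $A$ to be chosen, put $q_0=Q^{-1}(y-A\sqrt{t/m})$. Let $p\le\min\{q_0,1/2\}$ attain the minimum in (2) at $q_0$. Set

$$
z_0=Z(p,q_0),\qquad N=\lfloor e^{z_0^2/2}\rfloor,\qquad k=\lceil(m-1)p\rceil\le m/2,
$$

$$
u=2+2\sqrt{2t},\qquad q=\Big(1-\frac1m\Big)q_0-\frac u{\sqrt{2m}}.
$$

For large $m$ we have $q_0\ge H^{-1}(H(L^*)/2)$, so $q\in(0,1)$. The instance has $N$ further $\mathrm{Ber}(q)$ coordinates, each with weight $\nu=1/N$.

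By convexity, multiplying both arguments of $\mathrm{KL}$ by $1-1/m$ cannot increase it. With the monotonicity of $Z$ and (18), this gives $Z(k/m,q)\le z_0-u$. By (17), each of the $N$ predictors independently makes at most $k$ errors with probability at least $\Phi(u-z_0)$. We bound the probability that none does.

- If $z_0\le u/2$, it is at most $\Phi(-u/2)\le e^{-t}$.
- If $z_0>u/2$, use $\Phi(-x)\ge\varphi(x+1)$ at $x=z_0-u/2>0$. This gives
$$N\,\Phi(u-z_0)\ge\tfrac12e^{z_0^2/2}\,\varphi(z_0-\sqrt{2t})\ge e^t/6.$$
The probability is then at most $\exp(-e^t/6)\le6e^{-t}$.

A predictor with at most $k$ errors is feasible. Since $H(k/m)\le H(p)+H(1/m)$, it has

$$V\le mQ(q_0)+mH(1/m)\le my-A\sqrt{mt}+\ln(em).$$

By Hoeffding's inequality and (5), $T(K^*)\ge my-C\sqrt{mt}$ with probability at least $1-2e^{-t}$, where $C$ depends only on $L^*$. Choose $A=C+1$.

The output then has error $q$ with probability at least $1-8e^{-t}$. Whenever $K^*\in\mathcal J$, its error is $q$ or $L^*$. Since $q-L^*\le\Delta$ and $e^{-t}\Delta\le m^{-1/2}$,

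$$
R_m\ge q-8e^{-t}\Delta-\frac2{m^2}\ge\ell-\omega\big(A\sqrt{t/m}\big)-C\sqrt{t/m}.
$$

This proves both lower bounds in Theorem 3.1. It also gives $\ell-R_m=O(\sqrt{\ln m/m})$ in Theorem 3.4(3). ∎

### 6.2 Fixed confidence (lower bound in Theorem 3.3)

Fix $q\in I$. Let $k=0$ if $\lambda\le1$, and $k=\lfloor mp(q)\rfloor$ if $\lambda>1$. Put $F=\Pr(\mathrm{Bin}(m,q)=k)$. Then

$$\lambda\ln(1/F)+b(k)=G(q)+O(1),$$

directly in the first case and by (6) in the second.

For each level $i\ge1$, take $N_i=\lceil i/F\rceil$ new $\mathrm{Ber}(q)$ coordinates, each with weight $\nu=2^{-i}/N_i$. With probability at least $1-e^{-i}$, some predictor at level $i$ makes exactly $k$ errors and so has $V\le G(q)+Ci$.

Let $M$ be the least value of $V$ among feasible predictors other than $h^*$. It is independent of $K^*$, and $\Pr(M\ge G(q)+x)\le Ce^{-cx}$ for $x\ge0$. Since $\Pr(K^*=j)\le C/\sqrt m$,

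$$
\Pr(L(\hat h)=q)\ge\tau(q)-\frac C{\sqrt m}\sum_{j\in\mathcal J:\ T(j)\ge G(q)}e^{-c(T(j)-G(q))}\ge\tau(q)-\frac C{\sqrt m}.
$$

Take $q=q(z_\delta-A/\sqrt m)$ for a large constant $A$. By (13), the right side exceeds $\delta$. Hence $r_m(\delta)\ge q(z_\delta)-O(1/m)$. ∎

### 6.3 Small penalties (proof of Theorem 3.4(2))

To match (15), the error of the output must follow the random count $K^*$. We build one family of predictors for each value of this count.

For $j\in\mathcal J$, define $a_j$ by

$$
-\lambda m\ln a_j=T(j)-\frac\lambda2\ln m-3\lambda\ln\ln m .
$$

The numbers $1-a_j$ increase in steps of $O(1/m)$. By (14), $1-a_j=q_j-O(\ln\ln m/m)$. Also $\ln(1/a_j)=y/\lambda+o(1)$. Since $\lambda s<H(L^*)\le y$, there is a fixed $\varepsilon>0$ such that

$$
\ln(1/a_j)\ge s+3\varepsilon\qquad\text{for all }j\in\mathcal J.\tag{19}
$$

For each $j$, take two new pools of $\mathrm{Ber}(1-a_j)$ coordinates. The first has size $\lceil a_j^{-j}\ln m\rceil$ and the second has size $\lceil a_j^{-(m-j)}\ln m\rceil$. For every $i_1$ in the first pool and $i_0$ in the second, *family $j$* contains the predictor

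$$
h(x)=\begin{cases}x[i_1],&x[0]=1,\\ x[i_0],&x[0]=0.\end{cases}
$$

This predictor has error $1-a_j$. Give it weight $\nu(h)=e^{-(T(j)-1)/\lambda}$. The total weight of family $j$ is at most

$$
4(\ln m)^2a_j^{-m}e^{-(T(j)-1)/\lambda}=\frac{4e^{1/\lambda}}{\sqrt m\,\ln m}.
$$

There are $O(\sqrt{m\ln m})$ families, so the prior is valid for large $m$.

Condition on $K^*=j\in\mathcal J$. With probability at least $1-1/m$, some coordinate in the first pool of family $j$ vanishes on all $j$ examples with $x[0]=1$. The same holds for the second pool on the other $m-j$ examples. So, on an event $\mathcal E$ of conditional probability at least $1-2/m$, family $j$ contains a predictor with no training errors and $V=T(j)-1$. On $\mathcal E$, the output is not $h^*$.

Families with index at least $j$ have error at least $1-a_j$. It remains to control the lower indices. Suppose that $\mathcal E$ holds and the output belongs to family $j-d$, where $d\ge1$. Its error count $K\le m/2$ must satisfy

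$$b(K)\le T(j)-T(j-d)\le(s+\varepsilon)d.$$

Let $k_d$ be the largest integer in $[0,m/2]$ with $b(k_d)\le(s+\varepsilon)d$. The inequality $b(k)\ge k\ln(m/k)$ first gives $k_d=O(d)=O(\sqrt{m\ln m})$, and then gives $k_d=O(d/\ln m)$.

Some coordinate in the first pool of family $j-d$ must therefore vanish on at least $j-k_d$ of the $j$ examples with $x[0]=1$. Write $a=a_{j-d}$. By a union bound and (19), this has conditional probability at most

$$
2(\ln m)\,a^{-(j-d)}\binom j{k_d}a^{j-k_d}
\le2(\ln m)\,e^{(s+\varepsilon)d}a^{d-k_d}
\le2(\ln m)\,e^{-\varepsilon d}.
$$

On $\mathcal E$, the index of the selected family thus falls short of $j$ by $O(\ln\ln m)$ in expectation. Each unit of shortfall reduces the error by $O(1/m)$. Consequently,

$$
\mathbb E[L(\hat h)\mid K^*=j]\ge q_j-O(\ln\ln m/m).
$$

Averaging over $j$ and applying (15) completes the proof. ∎

## 7 Summary and Discussion

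The function $Q_\lambda^{-1}(H(L^*)+\lambda\kappa/m)$ describes the worst-case error of MDL along the whole path, through overfitting, consistency and underfitting. The logarithm in the earlier condition $\lambda_m\ll m/\log m$ is unnecessary. For every fixed penalty, the optimal guarantee at a given confidence is determined up to $O(1/m)$, and the expected error eventually lies strictly below $\ell_\lambda(L^*)$.

We have not determined the order of $\ell-R_m$ for penalties between the ranges of Theorem 3.4(2) and (3). For example, at $L^*=0.1$ and fixed $\kappa$, these parts cover $\lambda\le0.14$ and $\lambda\ge1.4$. In between, our bounds place $\ell-R_m$ between constant multiples of $\ln m/m$ and $\sqrt{\ln m/m}$. We also do not know whether the $\ln\ln m$ in Theorem 3.4(2) is needed. Finally, our hard instances depend on $m$, as the definitions of $R_m$ and $r_m(\delta)$ allow. The lower-order terms attainable by one instance at all sample sizes may be different.

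## References

- A. Y. K. Foong, W. P. Bruinsma, D. R. Burt and R. E. Turner. How tight can PAC-Bayes be in the small data regime? *NeurIPS*, 2021. arXiv:2106.03542.
- P. Grünwald and J. Langford. Suboptimal behaviour of Bayes and MDL in classification under misspecification. *COLT*, 2004. arXiv:math/0406221.
- I. Kontoyiannis and S. Verdú. Optimal lossless data compression: non-asymptotics and asymptotics. *IEEE Transactions on Information Theory* 60, 2014.
- J. Langford. Tutorial on practical prediction theory for classification. *Journal of Machine Learning Research* 6, 2005.
- N. S. Manoj and N. Srebro. Shortest program interpolation learning. *COLT*, 2023.
- Y. Polyanskiy, H. V. Poor and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory* 56, 2010.
- V. Strassen. Asymptotische Abschätzungen in Shannons Informationstheorie. *Transactions of the Third Prague Conference on Information Theory*, 1962.
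- X. Zhu, M. I. Ohannessian and N. Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.
- X. Zhu and N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. *COLT*, PMLR 291:6124–6155, 2025. arXiv:2503.02110.
- A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory of Probability and Its Applications* 57, 2013. arXiv:1207.3838.
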